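# Certifying the Spark: A Square-Root Barrier for Branch & Cut on Every Wide Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many subproblems Tillmann's branch & cut algorithm needs to prove that an $m\times n$ matrix has spark at least $k$. Our lower bounds are unconditional and hold for *every* matrix of the given shape. They allow any rule for branching on variables, together with the algorithm's covering inequalities, sparsity pattern cuts, propagation rules and coherence bounds. If $n\ge 4m$, then $\Omega(\exp(k^2/m^{1+o(1)}))$ subproblems are needed. The same holds for the minimum distance of a binary code under the parity relaxation of its $m$ checks. If $n\ge m^{1+\eta}$ for a fixed $\eta>0$, the spark bound improves to $n^{\Omega(k^2/m)-1}$. For $k$ up to a small multiple of $m/\log n$, we construct matrices for which $n^{O(1+k^2\log n/m)}$ subproblems suffice. Finally, an example shows that the lower bounds fail if arbitrary Chvátal–Gomory cuts are admitted.

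## 1 Introduction

For $A\in\mathbb R^{m\times n}$ with $m<n$, the *spark*

$$\operatorname{spark}(A):=\min\{\|x\|_0 : Ax=0,\ x\neq 0\}\tag{1}$$

is the girth of the column matroid of $A$. Uniqueness guarantees in sparse recovery rest on lower bounds for this number. Tillmann [19] computes it by a branch & cut algorithm that combines a mixed-integer program (MIP) with a matroid hitting set formulation. He reports that small circuits are usually found quickly and that the effort goes into raising the lower bound. In fact, none of the lower bounds in [19, Tables 5–10], which cover 100 matrices of very different origins, exceeds $2.1\sqrt{\operatorname{rank}(A)}$.

NP-hardness concerns only the worst matrices. In compressed sensing one may choose the matrix, so it would be enough to find *one* family on which the algorithm quickly certifies a large spark. We show that for $n\ge4m$ no family gets past $m^{1/2+o(1)}$ with polynomially many nodes.

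We count the subproblems in a proof of $\operatorname{spark}(A)\ge k$ that branches on variables and uses the problem-specific components of the algorithm (Section 3). For large $m$ and fixed $\eta>0$, our results are as follows.

1. Without sparsity pattern cuts, every matrix with $n\ge 2m$ needs $(n/2m)^{k-\sqrt{2m}-6}$ subproblems (Theorem 6).
2. With these cuts, every matrix needs $(n/m)^{k^2/m^{1+o(1)}-1}$ subproblems if $n\ge4m$, and $n^{\Omega(k^2/m)-1}$ if $n\ge m^{1+\eta}$ (Theorem 7). This is our main result. Theorem 11 gives an analogue for every binary parity-check matrix with $n\ge4m$.
3. Suppose that $n\ge m^{1+\eta}$ and $\sqrt m\ll k\le cm/\log n$. Then the exponent in item 1 is optimal up to a factor $1+o(1)$, and the second exponent in item 2 is optimal up to a factor $O(\log n)$ (Theorem 12).
4. For each $\delta>0$, there are matrices with $n\ge4m$ for which $2n$ further cuts of constant support allow $n$ subproblems to certify spark $\Omega(n^{1-\delta})$ (Theorem 14). Some restriction on the cuts is therefore necessary in item 2.

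After reviewing earlier work in Section 2, we define certificates in Section 3. The lower bounds are proved in Section 4 and the constructions are given in Section 5. Section 6 lists what remains open.

Throughout, $m\ge2$ and $A$ has no zero column. We do not assume full row rank, so redundant rows may be used for cuts if they are counted in $m$. The integer $k$ satisfies $1\le k\le\operatorname{spark}(A)\le m+1$.

### 1.1 Notation & Preliminaries

Let $[n]:=\{1,\dots,n\}$ and $y(S):=\sum_{j\in S}y_j$. We write $\mathbb 1_S$ for the incidence vector of $S$ and $e_j$ for a unit vector. Absolute values, maxima and minima of vectors are taken componentwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The support of row $i$ of $A$ is $R_i$. For a column set $S$, let $r(S)$ be its rank and $\nu(S):=|S|-r(S)$. Thus $\nu(S)$ is the dimension of the space of null vectors supported in $S$. A nonempty set $T$ is a *null support* if it is the support of a null vector. Over $\mathbb R$, this holds exactly when $r(T\setminus\{j\})=r(T)$ for all $j\in T$, as a generic linear combination shows.

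The *coherence values* of a column set $U$ are the numbers $|A_j^\top A_l|/(\|A_j\|_2\|A_l\|_2)$ for $j<l$ in $U$. The *coherence index* $i_\mu(U)$ is the least number of these values whose sum is at least 1, or $\infty$ if there is no such number. The spark bound $1+i_\mu$ of [19, Prop. 10] dominates the mutual coherence bound.

## 2 Related Work

Square-root barriers for all matrices are known for single relaxations. Welch's inequality [21] limits the mutual coherence bound to $O(\sqrt m)$ when $n\ge2m$. Juditsky and Nemirovski [12] show that their linear programming (LP) conditions for $\ell_1$-recovery cannot certify sparsity beyond $2\sqrt{2m}$ unless the matrix is nearly square. These are the closest predecessors of our results, and Lemma 5 is a variant of their trace arguments. Here the barrier is extended to whole search trees of exponential size, with cuts and propagation.

The exponent $k^2/m$ is familiar from the restricted isometry property. Koiran and Zouzias [13] certify this property for random matrices in time $n^{\tilde O(k^2/m)}$. Ding, Kunisky, Wein and Bandeira [7] prove a corresponding lower bound against low-degree polynomials for Gaussian matrices. It implies a running time bound under the low-degree conjecture. We treat a different class of algorithms, for which neither a conjecture nor a distribution on matrices is needed.

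Exponential lower bounds for branch & bound go back to Jeroslow [11] and Chvátal [4]. More recent ones allow general disjunctions [5, 6, 10]. They concern constructed or random instances, whereas we bound the cost of the *easiest* instance.

Several ideas in our proofs have earlier sources.

- The sparsity pattern cuts define the fundamental cone of LP decoding [9, 20]. Lemma 8 is a weighted relative of the *canonical completion*, which Vontobel and Koetter [20] use to bound the pseudo-weight of regular low-density parity-check codes.
- To handle arbitrary patterns, we modify the harmonic potential of cost-sharing games [2, 16].
- The averaging in Lemma 3 is the calculation behind information set decoding [15], and our closure procedures resemble those of proof complexity [1].
- Theorem 14 uses the codes of Tanner [18] and of Sipser and Spielman [17]. LP relaxations of such codes were studied by Feldman and Stein [8].

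## 3 Branch & Cut Certificates

The MIP [19, (9)] minimizes $\mathbb 1^\top y$ over $x\in\mathbb R^n$ and binary $y,z$ subject to

$$Ax=0,\qquad -y+2z\le x\le y,\qquad \mathbb 1^\top z=1.\tag{2}$$

We add all *covering inequalities*

$$\pi^\top y\ge\beta\qquad(\pi\in\mathbb Z_{\ge0}^n,\ \beta\in\{1,2\},\ \pi(U)\ge\beta\text{ for every circuit }U).\tag{3}$$

These include the hitting set constraints [19, (14)] and the cuts [19, (17)]. The *sparsity pattern cuts* [19, (18)] are

$$y_j\le y(R_i\setminus\{j\})\qquad(i\in[m],\ j\in R_i).\tag{4}$$

Let $P$ be the polytope given by (2), (3) and $y,z\in[0,1]^n$. Let $P^+$ be obtained from $P$ by adding (4).

A *subproblem* $(J_0,J_1,Z)$ fixes $y$ to 0 on $J_0$ and to 1 on $J_1$, and fixes $z$ to 0 outside $Z$. Its *bound* is the largest of the following three numbers:

- its LP value over $P$ or $P^+$, which is $\infty$ if the LP is infeasible;
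- $|J_1|+2$;
- $1+i_\mu([n]\setminus J_0)$.

The subproblem is *closed* if its bound exceeds $k-1$. The algorithm uses $|J_1|+2$ only after an independence test, so granting it unconditionally strengthens our lower bounds. The constructions in Section 5 use LP values alone.

Call $(T,j)$ *admissible* if some null vector $x$ has support $T$ and $x_j=\|x\|_\infty=1$. A subproblem *covers* $(T,j)$ if $J_1\subseteq T\subseteq[n]\setminus J_0$ and $j\in Z$.

**Definition 1.** A *$k$-certificate* for $P$ or $P^+$ is a family of closed subproblems that covers all admissible pairs. Its *size* is the number of its members.

**Remark 2.** Suppose that a run branches on variables, uses the components above, and reaches the lower bound $k$ with $N$ nodes. It then yields a $k$-certificate of size at most $(2n+1)N$.

To see this, take the closed leaves, and add the discarded side of every reduced cost or strong branching fixing. Each rule of [19, Algorithm 1] discards either a closed subproblem or a region without admissible pairs. In particular, a rule that finds $J_1\cup\{j\}$ dependent applies only when $|J_1|+1\ge k$. We add the closed subproblems to the family, and the other regions need no cover. The local equations of [19, Section 7.5.4] follow from (4), and the pure hitting set variant has a weaker relaxation.

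The definition does not require a tree, and any propagation that preserves admissible pairs is free. It does not include symmetry reductions, general disjunctions, or further cuts such as the general-purpose cuts of a MIP solver.

We shall use three elementary facts.

**Lemma 3.** *Let $1\le s\le n$. Suppose that every $s$-element set $S\subseteq[n]$ contains the set $J_1$ of some member of a certificate with $|J_1|\ge t$. Then the certificate has size at least $(n/s)^t$.*

*Proof.* A uniformly random $S$ contains a given $J_1$ with probability at most $(s/n)^{|J_1|}$. Apply the union bound. □

**Lemma 4.** *Let $A$ be a matrix over any field, and let $\nu(T)>0$. Every $y\ge(2/\nu(T))\mathbb 1_T$ satisfies (3).*

*Proof.* The support of $\pi$ meets every circuit, so $T\setminus\operatorname{supp}(\pi)$ is independent. Hence $\pi(T)\ge\nu(T)$. □

**Lemma 5.** *Let $T$ be a null support and $W:=\sqrt{|T|\,r(T)/\nu(T)}$. There are an admissible pair $(T,j)$ and a null vector $x$ supported in $T$ with*

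$$x_j=\|x\|_\infty=1,\qquad \|x\|_2^2\le |T|/\nu(T),\qquad \|x\|_1\le1+W.$$

*Moreover, $i_\mu(U)\le\lceil W\rceil$ for all $U\supseteq T$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the space $V$ of null vectors supported in $T$. Its trace is $\nu(T)$, so a largest diagonal entry satisfies $\Pi_{jj}\ge\nu(T)/|T|$. Put $x:=\Pi e_j/\Pi_{jj}$. Then $\|x\|_2^2=1/\Pi_{jj}$ and $|\Pi_{lj}|\le\sqrt{\Pi_{ll}\Pi_{jj}}\le\Pi_{jj}$. Also $\sum_{l\ne j}x_l^2\le r(T)/\nu(T)$, so the Cauchy–Schwarz inequality gives the bound on $\|x\|_1$.

If $|x_l|=1$, then $\Pi e_l=\pm\Pi e_j$, and hence $|v_l|=|v_j|$ for all $v\in V$. Adding to $x$ a small multiple of a null vector with support $T$ therefore keeps entry $j$ largest in modulus. After rescaling, this shows that $(T,j)$ is admissible.

Finally, apply the same construction to the matrix with normalized columns $\hat A_l$, which has the same null supports. For the resulting $\hat x$ and its index $h$, we have $1\le\sum_{l\ne h}|\hat x_l|\,|\hat A_h^\top\hat A_l|$. The weights $|\hat x_l|$ lie in $[0,1]$ and sum to at most $W$. Thus at most $\lceil W\rceil$ coherence values of $T$ suffice to reach 1. □

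## 4 Lower Bounds for Every Matrix

### 4.1 The MIP with Covering Inequalities

The basic idea is easiest to see without (4). Any $s>m$ columns support a cheap fractional solution. A subproblem that retains this solution can only be closed by fixing many variables to 1.

**Theorem 6.** *For every $A\in\mathbb R^{m\times n}$ and every integer $s$ with $m+2\le s\le n$, each $k$-certificate for $P$ has size at least*

$$(n/s)^{\,k-\sqrt{ms/(s-m)}-2s/(s-m)-2}.$$

*Proof.* Let $|S|=s$, and let $T$ be the largest null support in $S$. Then $\nu(T)=\nu(S)\ge s-m\ge2$. Take $x,j,W$ from Lemma 5, so that $W\le\sqrt{ms/(s-m)}$, and take a member $(J_0,J_1,Z)$ covering $(T,j)$. Put

$$b:=\max\{\mathbb 1_{J_1},\ |x|,\ (2/\nu(T))\mathbb 1_T\}.\tag{5}$$

The point $(x,b,e_j)$ satisfies (2) and the fixings, and it satisfies (3) by Lemma 4. Together with Lemma 5, this shows that the bound of the member is at most $|J_1|+1+W+2s/(s-m)$. That bound exceeds $k-1$, and $J_1\subseteq S$. Now apply Lemma 3. □

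The choice $s=2m$ gives item 1 of the introduction. If $m$ and $n/m$ tend to infinity and $k\ge(1+\delta)\sqrt m$ for a fixed $\delta>0$, the choice $s=\lceil m\ln(n/m)\rceil$ gives $(n/m)^{(1-o(1))(k-\sqrt m)}$.

### 4.2 Adding Sparsity Pattern Cuts

With (4), fixing one variable to 1 forces weight into all rows of its column, and from there into further rows. A single fixing can thus raise the LP value by an amount of order $m$. Nevertheless, the following holds.

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for every $A\in\mathbb R^{m\times n}$, the size $L$ of every $k$-certificate for $P^+$ satisfies the following.*

1. *If $n\ge4m$, then $L\ge(n/m)^{\,k^2/(m\,e^{C\sqrt{\ln m}})-1}$.*
2. *If $0<\eta\le1$, $n\ge m^{1+\eta}$ and $m\ge m_0(\eta)$, then $L\ge n^{\,c\eta^2k^2/m-1}$.*

For the proof, we find inside every large column set a null support on which any $t$ fixings cost only about $\sqrt{tm}$. The relevant property is that each column has a small total share in its rows.

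Let $0\le\varepsilon\le1/20$ and $p:=2+\varepsilon$. Call $\omega\in\mathbb Z_{\ge0}^n$ *$\alpha$-light* if

$$\sum_{i:\,j\in R_i}\Big(\frac{\omega_j}{\omega(R_i)}\Big)^{1+\varepsilon}\le\alpha\qquad\text{for all }j\in\operatorname{supp}(\omega).\tag{6}$$

If $\alpha\le9/20$, every share $\sigma=\omega_j/\omega(R_i)$ in (6) satisfies

$$\sigma\le0.45^{1/1.05}<0.47,\qquad (1-\sigma)^{1+\varepsilon}\ge0.53^{1.05}>1/2.\tag{7}$$

**Lemma 8.** *Let $\omega$ be $\alpha$-light with $\alpha\le9/20$ and support $T$. Let $\tau>0$ and $0\le b\le\tau\mathbb 1_T$. Then some $y$ with $b\le y\le\tau\mathbb 1_T$ satisfies (4) and*

$$\|y\|_1\le\|b\|_1+(20\alpha)^{1/p}\,\omega(T)^{1-1/p}\,\|b\|_p .$$

*Proof.* Define a matrix $M$ on $T\times T$ with zero diagonal by

$$M_{lj}:=\sum_{i:\,j,l\in R_i}\Big(\frac{\omega_j}{\omega(R_i)-\omega_j}\Big)^p\qquad(l\ne j).$$

By (6) and (7),

$$\sum_l\omega_lM_{lj}=\omega_j\sum_{i:\,j\in R_i}\Big(\frac{\omega_j}{\omega(R_i)-\omega_j}\Big)^{1+\varepsilon}\le2\alpha\,\omega_j .$$

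Put $u^0_j:=(b_j/\omega_j)^p$. Since $2\alpha\le0.9$, the series $u:=\sum_{h\ge0}M^hu^0$ converges, and $u=u^0+Mu$. Using $\omega_j\ge1$, we obtain

$$\omega^\top Mu\le\frac{2\alpha}{1-2\alpha}\,\omega^\top u^0\le20\alpha\|b\|_p^p.\tag{8}$$

Let $\hat y_l:=\omega_lu_l^{1/p}$ on $T$, and $\hat y_l:=0$ elsewhere. Then $\hat y\ge b$. For distinct $j,l\in R_i\cap T$, the inequality $u_l\ge M_{lj}u_j$ gives

$$\hat y_l\ge\frac{\omega_l}{\omega(R_i)-\omega_j}\,\hat y_j .$$

Summing over $l$ shows that $\hat y$ satisfies (4). Further, $\hat y_l\le b_l+\omega_l(Mu)_l^{1/p}$. Hölder's inequality yields

$$\|\hat y\|_1\le\|b\|_1+\omega(T)^{1-1/p}(\omega^\top Mu)^{1/p},$$

and (8) gives the stated estimate. Take $y:=\min\{\hat y,\tau\mathbb 1\}$. Truncation preserves (4), because $a\mapsto\min\{a,\tau\}$ is monotone and subadditive on $[0,\infty)$. □

**Lemma 9.** *Let $\omega$ be $\alpha$-light with $\alpha\le9/20$. Suppose that its support $T$ is a null support with $\nu(T)\ge\max\{2,|T|/40\}$. Then every $k$-certificate for $P^+$ has a member with $J_1\subseteq T$ and*

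$$k\le C\Big(|J_1|+\sqrt m+\alpha^{1/p}\omega(T)^{1-1/p}(|J_1|+1)^{1/p}\Big).\tag{9}$$

*Proof.* Take $x,j$ from Lemma 5, where now $W\le\sqrt{40m}$. Take a member covering $(T,j)$, and define $b$ by (5). Then $b\le\mathbb 1_T$ and

$$\|b\|_1\le|J_1|+\sqrt{40m}+81,\qquad \|b\|_p^p\le\|b\|_2^2\le|J_1|+120.$$

Let $y$ be given by Lemma 8 with $\tau=1$. The point $(x,y,e_j)$ lies in $P^+$ and respects the fixings. Hence the LP value is at most the right-hand side of (9). So are $|J_1|+2$ and, by Lemma 5, the coherence bound. Since the member is closed, (9) follows. □

It remains to find light vectors in an arbitrary pattern. For $n\ge m^{1+\eta}$, an incidence vector will do. For $n=4m$ we have few columns to spare, and we use multiplicities together with a bounded potential.

Let $m$ be sufficiently large, and set

$$\varepsilon:=(\ln m)^{-1/2},\qquad K:=\lceil100^{1/\varepsilon}\rceil,\qquad \Gamma:=Km^{\varepsilon}=e^{O(\sqrt{\ln m})}.\tag{10}$$

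Since $1-1/p\le1/2+\varepsilon/4$, we have

$$(4Km)^{1-1/p}\le4\Gamma\sqrt m.\tag{11}$$

Define

$$f(a):=\sum_{h=1}^ah^{-1-\varepsilon},\qquad \varphi(\omega):=\sum_{j=1}^nf(\omega_j),\qquad F(\omega):=\sum_{i=1}^mf(\omega(R_i)).$$

Lowering $\omega_j$ by one decreases $\varphi$ by $\omega_j^{-1-\varepsilon}$ and decreases $F$ by $\sum_{i:\,j\in R_i}\omega(R_i)^{-1-\varepsilon}$. The left-hand side of (6) is exactly the second decrement divided by the first.

**Lemma 10.** *Let $A$ be a matrix over any field with sufficiently many rows $m$, and let $S$ be a set of $\lfloor3.8m\rfloor$ columns. There is $\omega\in\{0,\dots,K\}^n$ with support $T\subseteq S$ such that*

1. *$\nu(T)\ge m/10$;*
2. *$F(\omega)-F(\omega')\le\frac25(\varphi(\omega)-\varphi(\omega'))$ for all integral $0\le\omega'\le\omega$, and in particular $\omega$ is $\frac25$-light;*
3. *$\nu(T)-\nu(T\setminus X)\ge|X|/11$ for all $X\subseteq T$.*

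*Proof.* Among the integral vectors $0\le\omega\le K\mathbb 1_S$, choose one maximizing

$$G(\omega):=\tfrac25\varphi(\omega)-F(\omega)-\tfrac{11}{25}f(K)\,r(\operatorname{supp}(\omega)).$$

Let $\zeta:=\sup f$, so that $\zeta\ge1/\varepsilon$. Then $\zeta-f(K)\le K^{-\varepsilon}/\varepsilon\le\zeta/100$. Therefore

$$\tfrac25f(K)\,\nu(T)\ge G(\omega)\ge G(K\mathbb 1_S)\ge\tfrac25f(K)\Big(|S|-\frac{2.5}{0.99}\,m-1.1m\Big),$$

which gives item 1. For $\omega'\le\omega$ with support $T'$, maximality gives

$$\big(F(\omega)-F(\omega')\big)+\tfrac{11}{25}f(K)\big(r(T)-r(T')\big)\le\tfrac25\big(\varphi(\omega)-\varphi(\omega')\big).$$

Both terms on the left are nonnegative, and item 2 follows. If $\omega'$ arises by setting $\omega$ to zero on $X$, the right-hand side is at most $\frac25f(K)|X|$. Hence $r(T)-r(T\setminus X)\le\frac{10}{11}|X|$, which is item 3. □

*Proof of Theorem 7.* For item 1, bounded values of $m$ are absorbed by $C$, because $k\le m+1$ and $L\ge1$. So let $m$ be large and use (10). Let $S$ be any set of $s:=\lfloor3.8m\rfloor$ columns, and take $\omega,T$ from Lemma 10.

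Item 3 of that lemma, applied to singletons, shows that $T$ is a null support. Thus Lemma 9 applies. Since $|J_1|\le4m$ and $\omega(T)\le4Km$, inequalities (9) and (11) give

$$k\le C\,\Gamma\sqrt{m(|J_1|+1)}.$$

Hence $S$ contains the set $J_1$ of a member with $|J_1|\ge k^2/(C\Gamma^2m)-1$. As $n\ge4m$ and $4^{29/30}>3.8$, we have $n/s\ge(n/m)^{1/30}$. Lemma 3 proves item 1.

For item 2, take $\varepsilon=0$, $s:=\lfloor m^{1+\eta/2}\rfloor$ and $\Lambda:=16/\eta$. Write $H(a)$ for the $a$-th harmonic number. Given a set $S$ of $s$ columns, choose $T\subseteq S$ maximizing

$$\Lambda mH(|T|)-\sum_{i=1}^mH(|R_i\cap T|)-r(T).$$

The value at $S$ is at least $(\Lambda-2)mH(s)$. Hence $T\ne\emptyset$ and

$$1+\ln|T|\ge H(|T|)\ge(1-\eta/8)(1+\eta/2)\ln m\ge(1+5\eta/16)\ln m.$$

For $m\ge m_0(\eta)$, it follows that $\alpha:=\Lambda m/|T|\le2/5$. In particular, $\nu(T)\ge|T|/2\ge2$. Comparing $T$ with $T\setminus\{j\}$ gives

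$$\sum_{i:\,j\in R_i}\frac1{|R_i\cap T|}+r(T)-r(T\setminus\{j\})\le\alpha\qquad(j\in T).$$

So $T$ is a null support and $\mathbb 1_T$ is $\alpha$-light. Since $\alpha|T|=\Lambda m$, Lemma 9 provides a member with $J_1\subseteq S$ and

$$k\le C\big(|J_1|+\sqrt{\Lambda m(|J_1|+1)}\big).$$

As $k\le2m$, this implies $|J_1|\ge c\eta k^2/m-1$. Finally, $n/s\ge n^{\eta/4}$, and Lemma 3 completes the proof. □

### 4.3 Binary Matroids

In [19, Section 9], Tillmann suggests combining the hitting set model with existing methods for the minimum distance of binary codes. The barrier extends to the standard relaxation of that problem.

Let $A\in\mathbb F_2^{m\times n}$, and let $k$ be at most the minimum distance of its null space. Let $Q$ consist of all $y\in[0,1]^n$ that satisfy (3) for the binary matroid and the parity inequalities [9]

$$\sum_{j\in U}(1-y_j)+y(R_i\setminus U)\ge1\qquad(i\in[m],\ U\subseteq R_i,\ |U|\text{ odd}).\tag{12}$$

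A subproblem $(J_0,J_1)$ is now closed if its LP value over $Q$, or $|J_1|+2$, exceeds $k-1$. A $k$-certificate for $Q$ is a family of closed subproblems that covers all nonzero codewords.

**Theorem 11.** *For every $A\in\mathbb F_2^{m\times n}$ with $n\ge4m$, each $k$-certificate for $Q$ has size at least $2^{\,k^2/(m\,e^{C\sqrt{\ln m}})-2}$, where $C$ is an absolute constant.*

*Proof.* As before, we may assume that $m$ is large. Use (10), and take $\omega,T$ from Lemma 10 for any one set $S$. Since $T$ need not be the support of a codeword, we average over codewords instead of column sets.

*Choosing a member.* If the certificate has size $L$, some member covers at least $2^{\nu(T)-1}/L$ nonzero codewords supported in $T$. Let $v$ be one of them, and put $J:=(J_0\cup J_1)\cap T$. Note that $J_1\subseteq J$. These codewords agree on $J$, so there are at most $2^{\nu(T\setminus J)}$ of them. By Lemma 10, $L\ge2^{|J|/11-1}$. It therefore suffices to prove

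$$k\le C\,\Gamma^3\sqrt{m(|J|+1)}.\tag{13}$$

*Restoring lightness.* Set $\omega$ to zero on $J$. Then, as long as some coordinate violates (6) with $\alpha=9/20$, lower it by one. Let $\omega'$ be the resulting $\frac9{20}$-light vector and $T'$ its support. Put $X:=T\setminus T'$ and $\Delta:=\varphi(\omega)-\varphi(\omega')$.

The first operation decreases $\varphi$ by at most $K|J|$. Every later one decreases $F$ by at least $9/20$ times the decrease of $\varphi$. By Lemma 10,

$$\tfrac25\Delta\ge F(\omega)-F(\omega')\ge\tfrac9{20}(\Delta-K|J|).$$

Hence $|X|\le\Delta\le9K|J|$. If $|X|>m/20$, then (13) follows from $k\le m+1$. We may thus assume $|X|\le m/20$. Then $\nu(T')\ge m/20$ and $|X|\le\sqrt{Km|J|}$.

*Constructing an LP solution.* Call a row *mixed* if it meets both $X$ and $T'$. Such a row contributes at least $(\omega'(R_i)+1)^{-1-\varepsilon}\ge\frac14\omega'(R_i)^{-1-\varepsilon}$ to $F(\omega)-F(\omega')$. Consequently,

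$$\sum_{i\text{ mixed}}\omega'(R_i)^{-1-\varepsilon}\le2\Delta\le18K|J|.$$

For $l\in T'$, let $b_l$ be the maximum of $2/\nu(T')$ and all shares $\omega'_l/\omega'(R_i)$ in mixed rows containing $l$. Set $b_l:=0$ elsewhere. By (7), $b\le\frac12\mathbb 1_{T'}$. Moreover,

$$\|b\|_p^p\le4m(40/m)^2+K^{1+\varepsilon}\sum_{i\text{ mixed}}\omega'(R_i)^{-1-\varepsilon}\le18K^3(|J|+1).$$

Apply Lemma 8 to $\omega'$ and $b$ with $\tau=1/2$. By $\|b\|_1\le(4m)^{1-1/p}\|b\|_p$ and (11), the resulting vector $y'$ has $\|y'\|_1\le C\Gamma^3\sqrt{m(|J|+1)}$. Let $y$ equal $y'$ on $T'$ and $v$ elsewhere. Then $y$ respects the fixings, and it satisfies (3) by Lemma 4.

It remains to check (12), for which there are three cases.

- A row that avoids $T'$ satisfies (12), because $v$ is a codeword.
- In a mixed row, $y\le1/2$ on $T'$. So the left-hand side is at least $y(R_i\cap T')\ge b(R_i)\ge1$.
- In a row that avoids $X$, we have $y=y'\le1/2$. Then (12) is (4) for $|U|=1$ and is immediate for $|U|\ge3$.

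Thus the LP value is at most $|X|+\|y'\|_1$. Also $|J_1|+2\le|X|+2$. Since the member is closed, (13) follows. □

## 5 Matrices with Small Certificates

### 5.1 Nearly Matching Upper Bounds

Put $\ell:=\lceil\ln n\rceil+2$.

**Theorem 12.** *Let $n>m$ and $4\le k\le m/(2000\ell)$.*

1. *Put $t:=\lceil441\ell k^2/m\rceil$. Some $A\in\{0,1\}^{m\times n}$ with spark at least $k$ has a $k$-certificate for $P^+$ of size at most $(n+1)^t$. Any rule that branches on unfixed $y$-variables, and stops at nodes with LP value above $k-1$, produces one.*
2. *Some $A\in\{0,1\}^{m\times n}$ with spark at least $k$ has a $k$-certificate for $P$ of size at most $n(180\ell n/m)^k$.*

By Theorem 6, the matrices in item 1 show that sparsity pattern cuts can shrink the best tree exponentially. For example, with $n=m^2$ and $k=\lfloor m^{2/3}\rfloor$, they reduce it from $n^{\Omega(m^{2/3})}$ to $n^{O(m^{1/3}\log m)}$.

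The proof uses a standard random expander. For a column set $X$, define

$$\operatorname{loss}(X):=\sum_i\max\{|R_i\cap X|-1,\,0\}.$$

At most $2\operatorname{loss}(X)$ of the nonzero entries in the columns $X$ lie in rows that meet $X$ more than once.

**Lemma 13.** *Let $d,q,t$ be positive integers with $dq\le n$ and $dt\le\ell q$. There is a $dq\times n$ zero-one matrix with $d$ ones per column, at most $2n/q+\ell$ ones per row, and $\operatorname{loss}(X)\le5\ell|X|$ whenever $|X|\le2t$.*

*Proof.* Form $d$ blocks of $q$ rows. Let each column choose one row per block, uniformly and independently. Fix $X$ with $|X|=a\le2t$ and expose its $da$ choices in turn. Each repeats an earlier row with conditional probability at most $2t/q$. Thus

$$\mathbb E\,e^{\operatorname{loss}(X)}\le e^{4dta/q}\le e^{4\ell a}.$$

By Markov's inequality, some $X$ violates the claim with probability at most $\sum_{a\ge1}n^ae^{-\ell a}<1/6$. Likewise $\mathbb E\,e^{|R_i|}\le e^{2n/q}$, so some row is too heavy with probability at most $ne^{-\ell}<1/6$. □

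*Proof of Theorem 12.* In both parts we repeat rows, if necessary, to obtain exactly $m$ of them. The copies are ignored below.

For item 1, note that $t\le k/2$. Put $d:=\lceil20\ell k/t\rceil\ge40\ell$ and $q:=21k$. Then $dt\le\ell q$ and $dq\le441\ell k^2/t\le m$. Take $A$ from Lemma 13.

Let $y\ge0$ satisfy (4) and equal 1 on a set $J$ of size $t$. Starting from $J$, repeatedly add a column that has more than $10\ell$ of its ones in rows meeting the current set. After $t$ additions the loss would exceed $5\ell\cdot2t$. So the process stops at a set $J^*$ with $|J^*|<2t$.

At least $dt-20\ell t\ge dt/2$ rows meet $J^*$ in exactly one column, with that column in $J$. By (4), each of these rows has $y(R_i\setminus J^*)\ge1$. A column outside $J^*$ lies in at most $10\ell$ of them. Hence

$$\mathbb 1^\top y\ge dt/(20\ell)\ge k.$$

Moreover, since $d>10\ell$, every nonempty set of at most $2t$ columns meets some row exactly once. Its incidence vector then violates (4). Together these facts show:

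$$\text{every nonzero binary solution of (4) has at least }k\text{ ones.}\tag{14}$$

In particular, $\operatorname{spark}(A)\ge k$. Every node with $|J_1|=t$ has LP value at least $k$. Every node with all of $y$ fixed and $|J_1|<t$ is infeasible, where $y=0$ is excluded by (2). Distinct leaves have distinct sets $J_1$, so there are at most $(n+1)^t$ leaves.

For item 2, apply Lemma 13 with $d=11\ell$, $t=k$ and $q=\lfloor m/d\rfloor\ge m/(22\ell)\ge11k$. Rows have at most $w:=45\ell n/m$ ones. Every nonempty set of at most $k$ columns meets some row exactly once, so the spark exceeds $k$.

For each $j\in[n]$, start from the subproblem $(\emptyset,\{j\},\{j\})$ with $X:=\{j\}$. We maintain that $X\subseteq J_1$ and that $x$ vanishes on $J_1\setminus X$ in every LP solution. If $|J_1|=k$, the LP value is at least $k$. If $j\notin X$, the LP is infeasible, because $z_j=1$ forces $x_j=1$.

Otherwise, choose a row with $R_i\cap X=\{l\}$. Branch on which of its unfixed columns is the first with $y$-value 1, and add that column to $X$. In one further child, fix all these columns to 0. There the row equation gives $x_l=0$, and we remove $l$ from $X$.

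A path has at most $k-1$ additions and at most $k$ removals. There are at most $4^k$ such patterns and at most $w$ choices per addition. The total number of leaves is therefore at most $n(4w)^k$. □

### 5.2 Cuts That Break the Barrier

Inequality (4) says that a support which meets a row does so at least twice. Applying the same reasoning to groups of boundedly many rows can defeat the bound of Theorem 7.

**Theorem 14.** *For every $\delta\in(0,1)$ there are constants $D,c_\delta>0$ and arbitrarily large zero-one matrices with $n\ge4m$, each with $2n$ inequalities that have the following properties.*

1. *Each inequality involves $D$ variables. It has a Chvátal–Gomory derivation from (4) and $0\le y\le\mathbb 1$ whose length depends only on $\delta$.*
2. *After these inequalities are added, each of the $n$ subproblems $y_j=1$ has LP value at least $c_\delta n^{1-\delta}$.*

*Proof.* Let $D-1$ be a large prime congruent to 1 modulo 4. By [14], there are arbitrarily large simple $D$-regular graphs whose normalized adjacency matrix $B$ has all eigenvalues but one bounded in modulus by $\lambda:=2/\sqrt D$. Take such a graph on $N$ vertices.

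By (14), there is a $\lfloor D/8\rfloor\times D$ zero-one matrix $A^0$ for which every nonzero binary solution of (4) has at least $\gamma D$ ones, where $\gamma=\Theta(1/\ln D)$. Choose $D$ so large that $\gamma\ge\lambda^\delta$.

Index the columns of $A$ by the $n=ND/2$ edges. For each vertex $v$, place a copy of $A^0$ on the set $E_v$ of incident edges. Then $m\le n/4$. Add the inequalities

$$y(E_v)\ge\gamma D\,y_j\qquad(v\text{ a vertex},\ j\in E_v).\tag{15}$$

Each is valid for the integer hull of one fixed polytope in $[0,1]^D$, namely the one defined by (4) for $A^0$. Every inequality valid for the integer hull of a rational polytope has a finite Chvátal–Gomory derivation [3]. This proves item 1.

Let $y\ge0$ satisfy (15), and put $Y_v:=y(E_v)$. Bounding each edge at $v$ by (15) at its other endpoint gives $Y\le\gamma^{-1}BY$. Let $h:=\lceil\ln N/\ln(1/\lambda)\rceil$. All entries of $B^h$ are at most $1/N+\lambda^h\le2/N$. If $y_j=1$ for some $j\in E_v$, then

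$$1\le Y_v\le\gamma^{-h}(B^hY)_v\le4\gamma^{-h}\,\mathbb 1^\top y/N.$$

Since $\gamma^h\ge\gamma\lambda^{\delta(h-1)}\ge\gamma N^{-\delta}$, we obtain $\mathbb 1^\top y\ge\gamma N^{1-\delta}/4$. This proves item 2. □

For $\delta<1/2$, Theorem 7 shows that certifying the same bound for the same matrices without (15) takes $\exp(m^{1-2\delta-o(1)})$ subproblems.

## 6 Concluding Remarks and Outlook

For $n\ge4m$, no choice of matrix, variable branching rule or support-preserving propagation lets the relaxation $P^+$ certify a spark beyond $m^{1/2+o(1)}$ with polynomially many subproblems. Theorem 14 identifies one kind of inequality that can. The constants in Theorems 7 and 11 are large, so these results describe how the method scales and do not predict the node counts in [19].

Three questions remain open. First, we do not know whether the factor $e^{O(\sqrt{\ln m})}$ in Theorems 7 and 11 is necessary. Second, these theorems assume $n\ge4m$, whereas Theorem 6 gives exponential bounds for every fixed ratio $n/m>1$. Extending them to that range would include codes of rate $1/2$. Third, for $n\ge m^{1+\eta}$, a factor $\log n$ separates the exponents in Theorems 7 and 12.
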